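# A Simpler Proof That Assemblies of Neurons Have Small Support

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Vempala bounded the expected number of neurons that ever fire when a stimulus is projected into a random brain area with low plasticity. Their argument follows the process step by step, using normal approximations. We prove their bound by examining only the first two steps and handling all later steps deterministically.

Our proof works in the exact random graph model, with $n$ neurons, cap size $k$, edge probability $p$ and bounded plasticity $\beta$. It assumes $\sqrt n\le k\le n/4$, $pk\ge1$ and $pn$ large, which is no more than their approximations presuppose. For $\beta\le1/4$ their bound is at least $n$. For $\beta\ge 1/4$ we show that the expected support is $(1+o(1))k$. We also give a short proof of their bound on the overlap of two caps, in the normal model they use.

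## 1 Introduction

When a fly meets an odor, the signal is projected at random onto a large population of neurons, and inhibition silences all but the $k$ most excited ones, the *cap* [3]. In the model of the mammalian brain of Papadimitriou and Vempala [8], this operation is repeated. The winners excite their own area, and a synapse that helps a neuron win is strengthened by a factor $1+\beta$. The neurons that ever fire form the *support* $A^*$ of an *assembly*. For an assembly to serve as a memory, its support must be small.

**The theorem.** The main convergence result of [8] is its Low Plasticity theorem (Theorem 5 there, called Theorem 3 in its introduction). With $k\ge\sqrt n$ and $\mu=\sqrt{k/n}$, it bounds $\mathsf E|A^*|$ by $k(1/\mu)^{1/\mu}$ for $\beta=0$, and by $k(1/\mu)^{1/(2\beta)}$ for $\beta>0$.

The derivation in [8] treats synaptic inputs as normal and uses asymptotics for their upper $k/n$ quantile, so it presupposes that $pk$ and $n/k$ are large. We prove both bounds, with the same constants, for bounded $\beta$ under the weaker conditions that $k\le n/4$, $pk\ge1$ and $pn$ is large (Theorem 3). Some restrictions of this kind are necessary, as we explain at the end of Section 4.

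**The proof.** Since $n=k(1/\mu)^2$, there is something to prove only when $\beta>1/4$. If in addition $pk$ exceeds a constant multiple of $\ln n$, a Chernoff bound shows that the second cap equals the first, and then nothing ever changes (Proposition 2). For $k$ near $\sqrt n$, this one paragraph covers the whole range $pk\gg\ln(n/k)$ in which normal tail estimates are appropriate.

In sparser graphs a few neurons may come and go. Call a neuron *calm* if it receives few synapses from these. Once one calm neuron has beaten another, plasticity keeps it ahead. The calm parts of the caps are therefore nested, and nested sets of nearly equal size have a small union (Lemma 4). So we never condition on a long history, solve a recursion, or estimate an infinite product.

### Related work

Legenstein, Maass, Papadimitriou and Vempala [7] analyzed projection under high plasticity. The idea that enough plasticity locks in the early winners comes from there and from [8, Theorem 4]. Proposition 2 is an elementary form of it, for which we claim no novelty. Dabagia, Papadimitriou and Vempala [2] extend the high plasticity theorem to random stimuli. Like [8], they use normal approximations and multiply survival probabilities over all rounds. We do not reprove that separate theorem with its explicit threshold.

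Confining a threshold process by the expansion of small sets is a standard device, used for example for expander codes [9] and majority dynamics [4]. The nesting argument, which makes it applicable to caps with changing weights, appears to be new. The change of variables in Section 3 is also standard; see [1] for its use in hashing.

## 2 Model

The area $V$ has $n$ neurons, and the stimulus $S$ consists of $k$ further neurons. Each possible synapse from $S$ to $V$, or from one neuron of $V$ to another, is present independently with probability $p$ and starts with weight 1. We write $e(Z,i)$ for the number of synapses from a set $Z$ to a neuron $i$.

Put $A_0=\emptyset$. At step $t\ge1$, the input $I_t(i)$ is the total weight of the synapses from $S\cup A_{t-1}$ to $i$. The cap $A_t$ consists of the $k$ neurons of $V$ with the largest inputs, and these *fire*. Every synapse from $S\cup A_{t-1}$ to $A_t$ is then multiplied by $1+\beta$. Ties are broken arbitrarily, except that $A_1$ is chosen without looking at the synapses inside $V$. The support is $A^*=\bigcup_t A_t$.

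Let $a=pk$, $s_i=e(S,i)$ and $r_i=e(A_1,i)$. For $i\in A_1$, we add to $r_i$ an independent Bernoulli($p$) variable in place of the missing loop. The $2n$ variables $s_i,r_i$ are then independent $\mathrm{Bin}(k,p)$, the $r_i$ are independent of $A_1$, and

$$I_2(i)=s_i+r_i\quad(i\notin A_1),\qquad I_2(i)\ge(1+\beta)s_i+r_i-1\quad(i\in A_1).\tag{1}$$

Let $h(y)=y\ln y-y+1$. For a binomial $X$ with mean $\nu$, we use the Chernoff bounds [5, Section 2.1]:

$$\begin{aligned}
\Pr(X\ge y\nu)&\le e^{-\nu h(y)}\quad(y\ge1), & \Pr(X\le\nu-u)&\le e^{-u^2/(2\nu)}\quad(u\ge0),\\
\Pr(X\ge u)&\le e^{-u}\quad(u\ge7\nu), & \Pr(|X-\nu|\ge\delta\nu)&\le2e^{-\delta^2\nu/3}\quad(0<\delta\le1).
\end{aligned}$$

We also use the median bound $\Pr(X\ge\lfloor\nu\rfloor)\ge1/2$ [6].

## 3 The Overlap of Two Caps

This section concerns a single step and is not used later. Two stimuli $A,B$ of size $k$ share an $\alpha$ fraction of their neurons. In this section only, we adopt the normal model from the proof of [8, Theorem 3]. The standardized inputs $(X_i,Y_i)$ from $A$ and $B$ are standard bivariate normal with correlation $\alpha$, independently over $i$. The sign $\gtrsim$ hides absolute constants.

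▶ **Theorem 1** (Overlap). *In the normal model, for $k\le n/2$ and $0\le\alpha\le1$,*

$$\frac{\mathsf E\,|\mathrm{cap}(A)\cap\mathrm{cap}(B)|}{k}\gtrsim\frac1{(\ln(n/k))^{\frac\alpha{1+\alpha}}}\left(\frac kn\right)^{\frac{1-\alpha}{1+\alpha}}.$$

**Proof.** Recall that $\Pr(X_i\ge u)=\Theta(e^{-u^2/2}/u)$ for $u\ge1$. Choose $t>1$ with $\Pr(X_i\ge t)=k/(4n)$. Then $e^{-t^2/2}\gtrsim tk/n$ and $t^2=O(\ln(n/k))$.

Fix $i$. By Markov's inequality, with probability at least $1/2$ fewer than $k$ other neurons have $\max(X_j,Y_j)\ge t$. So $i$ lies in both caps with probability at least $\frac12\Pr(X_i,Y_i\ge t)$.

The variables $U=(X_i+Y_i)/2$ and $W=(X_i-Y_i)/2$ are independent normals with variances $(1+\alpha)/2$ and $(1-\alpha)/2$, and $\min(X_i,Y_i)=U-|W|$. Hence

$$\Pr(X_i,Y_i\ge t)\ge\Pr\Big(U\ge t+\frac1t\Big)\Pr\Big(|W|\le\frac1t\Big)\gtrsim\frac{e^{-t^2/(1+\alpha)}}{t^2}\gtrsim t^{-\frac{2\alpha}{1+\alpha}}\left(\frac kn\right)^{\frac2{1+\alpha}}.$$

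Sum over $i$ and divide by $k$. ◀

## 4 Bounding the Support

We return to the exact model and begin with the dense case.

▶ **Proposition 2** (Dense Graphs). *Let $\beta>0$ and $b=\min(\beta,1)$. If $pk\ge324\,b^{-2}\ln n$, then $A^*=A_1$ with probability at least $1-4/n^2$.*

**Proof.** Put $\delta=b/6$. Except with probability $4ne^{-\delta^2a/3}\le4/n^2$, all the $s_i$ and $r_i$ lie within $\delta a$ of $a$. By (1), at step 2 every neuron in $A_1$ then leads every neuron outside $A_1$ by at least

$$(2+b)(1-\delta)a-1-2(1+\delta)a\ \ge\ \delta a-1>0.$$

So $A_2=A_1$. As long as the cap repeats, the inputs of its members can only grow and all other inputs stay the same. Thus it repeats forever. ◀

Here is the main theorem. Parts 1 and 2 are the bounds of [8, Theorem 5].

▶ **Theorem 3** (Low Plasticity). *For every $B>0$ there is a $d_0$ such that the following holds. Let $\sqrt n\le k\le n/4$, $pk\ge1$, $pn\ge d_0$ and $\mu=\sqrt{k/n}$. Then*

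1. *for $\beta=0$, $\quad\mathsf E|A^*|\le k(1/\mu)^{1/\mu}$;*
2. *for $0<\beta\le B$, $\quad\mathsf E|A^*|\le k(1/\mu)^{1/(2\beta)}$.*

*Moreover, uniformly over such $k,p$ and all $\beta\ge1/4$,*

$$\mathsf E|A^*|=(1+o(1))k\qquad\text{as }pn\to\infty.\tag{2}$$

For sparse graphs we use the following deterministic lemma. It is the only place where steps after the second are analyzed.

▶ **Lemma 4** (Nesting). *Let $\beta\ge1/4$ and $\sigma,m>0$. Suppose that*

- *(a) $s_j\ge\sigma$ for every $j\in A_1$;*
- *(b) $|A_2\setminus A_1|\le m$;*
- *(c) for every $Z\subseteq V$ with $|Z|\le4m$, at most $m$ neurons $i$ have $e(Z,i)>\sigma/10$.*

*Then $|A^*|\le k+4m$.*

**Proof.** Let $Z_T$ be the set of neurons lying in some but not all of $A_1,\dots,A_T$. These sets increase with $T$ and cover $A^*\setminus A_1$, so it suffices to show that $|Z_T|\le4m$ for all $T$. We have $Z_1=\emptyset$. Assume the bound for $T$.

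Call $i\in A_1\cup\dots\cup A_{T+1}$ *calm* if $e(Z_T,i)\le\sigma/10$. By (c), at most $m$ neurons of this union are not calm. Let $K=S\cup(A_1\cap\dots\cap A_T)$. For $2\le t\le T+1$ we have $K\subseteq S\cup A_{t-1}\subseteq K\cup Z_T$. Let $\varphi_t(i)$ be the part of $I_t(i)$ that comes from $K$. From one step to the next, $\varphi(i)$ is multiplied by $1+\beta$ if $i$ fires, and is otherwise unchanged.

When a neuron first fires, its incoming weights are all 1. Its input is then at least $\sigma$, because either it is in $A_1$ or it is preferred to a member of $A_1$. So a calm neuron $i$ has $e(K,i)\ge9\sigma/10\ge9\,e(Z_T,i)$. Also, through step $T$, whenever a synapse from $Z_T$ to $i$ is strengthened, so are all synapses from $K$ to $i$. Therefore

$$0<\varphi_t(i)\le I_t(i)\le\tfrac{10}9\varphi_t(i)\qquad(i\text{ calm},\ 2\le t\le T+1).\tag{3}$$

Suppose that $i$ and $j$ are calm, and that $j$ fires without $i$ at a step $t$ with $2\le t\le T$. By (3), $\varphi_t(j)\ge\frac9{10}\varphi_t(i)$, so

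$$\frac{\varphi_{t+1}(j)}{\varphi_{t+1}(i)}\ge\frac54\cdot\frac9{10}>\frac{10}9.$$

While this ratio exceeds $10/9$, (3) gives $j$ strictly more input than $i$. Then $i$ fires only if $j$ does, and the ratio cannot decrease. Hence $i$ does not fire without $j$ at any later step up to $T+1$.

It follows that the calm parts of $A_2,\dots,A_{T+1}$ are totally ordered by inclusion. Their sizes lie between $k-m$ and $k$, so at most $m$ calm neurons lie in some but not all of them. Every other member of $Z_{T+1}$ is either not calm or lies in $A_1\triangle A_2$. By (b), $|Z_{T+1}|\le m+m+2m$. ◀

To verify (b) we need one inequality about $h$.

▶ **Lemma 5.** *There is a $\gamma\in(0,\frac1{16}]$ such that $2h\big(\frac12+(\frac58-\gamma)x\big)\ge h(x)+\gamma x$ for all $x\ge1$.*

**Proof.** For $\gamma=1/16$ the left side is asymptotic to $\frac98x\ln x$. So beyond some fixed $x_0$ the inequality holds for this $\gamma$, and hence for all smaller ones. By compactness of $[1,x_0]$, it remains to show that $F(x)=2h(y)-h(x)$ is positive on $[1,\infty)$, where $y=\frac12+\frac58x$. We compute

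$$F'=\tfrac54\ln y-\ln x,\qquad F''=\frac{5x-16}{32xy},\qquad F=xF'+\ln y-\frac x4.$$

Since $F(1)>0$ and $F\to\infty$, it suffices to check an interior minimum $x$. There $F'=0$ and $x\ge16/5$. On $[16/5,\infty)$ the function $F'$ increases, and $F'(4)<0<F'(5)$ because $3^5<4^4$ and $(29/8)^5>5^4$. So $4<x<5$, and $F(x)=\frac45\ln x-\frac x4$. This is positive, since $\frac{\ln x}x>\frac{\ln5}5>\frac5{16}$. ◀

**Proof of Theorem 3.** We always have $|A^*|\le n=k(1/\mu)^2$, and $1/\mu\ge2$. This proves part 1, and part 2 for $\beta\le1/4$. For $1/4<\beta\le B$ the claimed bound is at least $2^{1/(2B)}k$, so it follows from (2).

Now let $\beta\ge1/4$. Proposition 2 gives (2) when $a\ge5184\ln n$, so assume $1\le a<5184\ln n$. We apply Lemma 4.

*Choice of parameters.* Let $X\sim\mathrm{Bin}(k,p)$, and let $c$ be the least integer with $\Pr(X\ge c)<2k/n$. The median bound gives $c>a$, and the Chernoff bound gives $c=O(\ln n)$. Put $x=c/a$, so that $1<x\le c$. Since $c^2=o(k)$ and $c!\le e\sqrt c\,(c/e)^c$,

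$$\frac{2k}n>\Pr(X=c)=(1+o(1))\frac{e^{-a}a^c}{c!}\ge\frac{e^{-ah(x)}}{3\sqrt c}.\tag{4}$$

As $ah(x)\le c\ln c$, this gives $n/k\le6c^{c+1/2}$. Thus $pn=an/k\le6c^{c+3/2}$, and so $c\to\infty$. Take

$$\sigma=c-1,\qquad m=\lfloor k/c^{100}\rfloor.$$

Then $m=o(k)$, and $m\ge n^{1/3}$ for large $n$. We show that (a), (b) and (c) all hold except with probability $O(e^{-m})$.

*Condition (a).* The number of neurons with $s_i\ge c-1$ is binomial with mean at least $2k$. It is at least $k$ except with probability $e^{-k/4}$.

*Condition (b).* Take $\gamma$ from Lemma 5 and let $\theta=a+(\frac54-2\gamma)c$. Call $i\in V$ *high* if $s_i+r_i\ge\theta$, and call $j\in A_1$ *low* if $r_j\le a-\gamma c$. By the Chernoff bounds, Lemma 5 and (4), the expected numbers of high and of low neurons are at most

$$ne^{-2ah(\theta/(2a))}\le ne^{-ah(x)-\gamma c}\le6\sqrt c\,e^{-\gamma c}k\qquad\text{and}\qquad e^{-\gamma^2c/2}k.$$

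Both counts are binomial with mean $o(m)$, so both are at most $m$ except with probability $2e^{-m}$.

By (1) and (a), a member of $A_1$ that is not low has input at least $\theta+\gamma c-\frac94\ge\theta$ at step 2. A neuron outside $A_1$ that is not high has input below $\theta$. So either every neuron entering the cap at step 2 is high, or every neuron leaving it is low. In both cases $|A_2\setminus A_1|\le m$.

*Condition (c).* We may take $|Z|=4m$. Let $g=\lceil\sigma/10\rceil$. For fixed $Z$, the events $e(Z,i)\ge g$ are independent over $i$, and each has probability at most $(4mp)^g$. We have $4mp\le4c^{-99}$ and $en/m\le c^{(1+o(1))c}$. So (c) fails with probability at most

$$\binom n{4m}\binom nm(4mp)^{gm}\le\Big((en/m)^5(4mp)^g\Big)^m\le c^{(5-9.9+o(1))cm}\le e^{-m}.$$

Lemma 4 now gives $\mathsf E|A^*|\le k+4m+O(ne^{-m})=(1+o(1))k$. ◀

**On the hypotheses.** The statement in [8] displays only the condition $k\ge\sqrt n$. Each of $p$, $\beta$ and $k$ needs some further restriction, although we do not claim that ours are the weakest possible.

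- If $p=0$ and ties are broken at random, every neuron eventually fires.
- Fix $k<n$ and $0<p<1$, and let $\beta\to\infty$. The bound in part 2 tends to $k$. But with a positive probability independent of $\beta$, the stimulus has no synapses and $A_2\ne A_1$. The range intended in [8] corresponds to $B=1$.
- Let $\beta=0$, $p=1/2$ and $k=\lfloor(1-\varepsilon)n\rfloor$. As $n\to\infty$, the fraction of neurons outside $A_1\cup A_2$ tends to the probability that two normals with correlation $1/\sqrt2$ both fall below their $\varepsilon$ quantile. This is $o(\varepsilon)$ as $\varepsilon\to0$, whereas part 1 would require at least $\varepsilon/2-O(\varepsilon^2)$.

## 5 Discussion and open questions

Under our hypotheses, wherever the low plasticity bound is smaller than $n$, the first cap already contains almost all of the assembly. The constant $d_0$ supplied by the proof is very large, so this is an asymptotic statement and not a numerical guarantee at biological sizes. Three questions remain.

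1. Small plasticity. What is the true size of the support when $\beta$ is a small constant and $pk$ is of order $\ln n$, below the range of Proposition 2? There, neither the bound of [8] nor Theorem 3 improves on $n$.
2. Finite sizes. Lemma 4 holds for every graph. Can a version of its conditions be verified with useful constants at $n=10^7$ and $k=10^4$?
3. Other operations. Does nesting persist under homeostasis, or when two areas drive each other, as in reciprocal projection?
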